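\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ACE}{I_{ACE}}
\newcommand{\Wb}{\overline{W}}

\title{A Concavity Principle for Adaptive Contrastive Estimation\\ in Bayesian Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the adaptive contrastive estimation (ACE) bound on the expected information gain (EIG) of an experiment is concave in the log-density of its inference network, for every model and every number $L$ of contrastive samples. The result follows from a tangent inequality, which compares any two networks through a log-likelihood ratio with explicit weights in $[0,1]$. We also determine the error of the bound to within a factor of two, show that it is completely monotone in $L$, and find the smallest fraction of the Barber--Agakov error that can remain after adding $L$ samples. For exponential families and linearly parametrized triangular flows, it follows that ACE has no spurious local maxima in the variational parameters, and that stochastic gradient ascent finds the tightest bound in the family without a finite-variance assumption on the importance weights. For $N$ arbitrary networks, $T$ simulations suffice to come within $(\log N)/T$ of the best of their bounds, and this is optimal in the worst case up to a factor of eight.
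\end{abstract}

\section{INTRODUCTION}

An experimenter with a limited budget would like to choose the experiment from which the most can be learned. Bayesian optimal experimental design (BOED) makes this precise by ranking designs according to their expected information gain (EIG) \citep{lindley}. The EIG involves an intractable marginal likelihood, so in practice one optimizes an approximation to it.

\citet{foster20} proposed the adaptive contrastive estimation (ACE) bound for this purpose. ACE combines an inference network $q$ with $L$ contrastive samples, and it is maximized over the network and the design together by stochastic gradient ascent (SGA). Their main theorem establishes four properties. ACE is a lower bound whose error is a KL divergence on an extended space. It converges to the EIG as $L\to\infty$, which they prove for bounded importance weights. It increases with $L$. Finally, it is exact when $q$ is the posterior.

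These properties describe the bound for a given network, but they do not say whether a good network can be found. The posterior rarely belongs to the variational family, and the accompanying convergence rate is stated for the \emph{best} member of that family. For the Barber--Agakov (BA) bound, which is the case $L=0$, the search is well understood because the objective is linear in $\log q$. For $L\ge1$, the network appears inside the logarithm of a sum and also determines the distribution of the terms of that sum. It is then unclear whether the extra tightness comes at the price of a harder optimization problem.

We show that it does not. Our main result is that ACE lies below each of its tangent planes in $\log q$. The slope of the plane is an explicit function of one self-normalized importance weight. This is the first part of a theorem that strengthens all four properties above, assuming only that the BA bound is finite.

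The tangent inequality has four consequences. First, ACE is concave in the variational parameters for all models exactly when $\log q$ is, and for exponential families we find the sharp ratio between the curvatures of ACE and BA. Second, SGA converges globally on such families, with constants that do not grow with $L$. Third, for networks of any form, a reweighting scheme competes with the best candidate at the optimal worst-case rate. Fourth, under regularity conditions on the likelihood, every stationary point of the joint problem gives a nearly stationary design for the true EIG.

\section{BACKGROUND}

\subsection{Bayesian optimal experimental design}

A model consists of a prior $p(\theta)$ and a likelihood $p(y|\theta,\xi)$ for the outcome $y$ under design $\xi$. Its EIG is
\[
I(\xi)=\E_{p(\theta)p(y|\theta,\xi)}\left[\log\frac{p(y|\theta,\xi)}{p(y|\xi)}\right],
\]
which we assume to be finite. The design is fixed until Section~\ref{sec:joint}. An \emph{inference network} is any conditional density $q(\theta|y)$.

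\subsection{Contrastive bounds on the EIG}

The ACE bound is
\begin{equation}
\ACE(\xi,q,L)=\E\left[\log\frac{p(y|\theta_0,\xi)}{\frac1{L+1}\sum_{\ell=0}^L\frac{p(\theta_\ell)p(y|\theta_\ell,\xi)}{q(\theta_\ell|y)}}\right].
\end{equation}
Here and below, $\E$ is taken over $p(\theta_0)p(y|\theta_0,\xi)\prod_{\ell=1}^Lq(\theta_\ell|y)$. Setting $L=0$ gives $I_{BA}$ \citep{ba}. We write
\[
n=L+1,\qquad W_\ell=\frac{p(\theta_\ell|y,\xi)}{q(\theta_\ell|y)},\qquad \Wb=\frac1n\sum_{\ell=0}^LW_\ell,\qquad v_\ell=\frac{W_\ell}{n\Wb}.
\]
The self-normalized weights $v_\ell$ can be computed, since $p(y|\xi)$ cancels from them. The error of the bound is
\[
\Delta_L(q)=I(\xi)-\ACE(\xi,q,L)=\E[\log\Wb].
\]
In particular, $\Delta_0(q)$ is the expected KL divergence from the posterior to $q$. We call $q$ \emph{admissible} if $\Delta_0(q)<\infty$. Contrastive samples improve on BA by at most $\log n$ \citep[Corollary~2.2]{brekelmans}, as one sees from $\Wb\ge W_0/n$. An inadmissible network therefore has $\Delta_L=\infty$ for every $L$.

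Besides the four properties listed in the introduction, \citet[proof of Theorem~3]{foster20} show that
\begin{equation}
\Delta_L(q)\le\frac{\E[W_0]-1}{L+1}.\label{eq:old}
\end{equation}
The underlying upper bound on a log marginal density is due to \citet{sobolev}, and \citet{foster21} extended the construction to sequential designs. \citet{mattei} study monotonicity of importance weighted objectives through the convex order. When $q$ is the prior, $\Delta_L$ is also the expected divergence in the soft covering problem of information theory, whose exact order for memoryless channels was found by \citet{yassaee}. Other work replaces ACE altogether, using annealing \citep{brekelmans} or multilevel Monte Carlo \citep{goda}.

\subsection{Optimizing the inference network}

Convexity is known at the two extremes of $L$. For $L=0$, the error is convex in the natural parameters of an exponential family. \citet{mcnamara} use this to prove global convergence of variational inference with the forward KL divergence. The same divergence is convex for linearly parametrized triangular maps \citep{marzouk}.

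For large $L$, under moment conditions, the leading term of the error is proportional to the variance of the weights. This variance is also convex for exponential families \citep{ryu,kuleshov,akyildiz}. It can be infinite, however, and guarantees for its stochastic minimization need still higher moments.

For finite $L\ge1$, work on training importance weighted objectives has largely concerned the quality of gradient estimators \citep{mnih,rainforth,tucker,lievin,daudel}. We know of no earlier concavity or global convergence theorem for ACE in this range.

\section{CONCAVITY OF ACE}

Our results are expressed through the function
\begin{equation}
\rho(v)=1+\frac{1-v}{v}\log(1-v)=\int_0^1\frac{uv}{1-v+uv}\,du=\sum_{k\ge1}\frac{v^k}{k(k+1)},\label{eq:rho}
\end{equation}
with $\rho(0)=0$ and $\rho(1)=1$. It is increasing and convex on $[0,1]$, and $v/2\le\rho(v)\le v$. We also set
\[
c_L=\rho(1/n)=1-L\log(1+1/L),\qquad c_0=1.
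\]

\subsection{The tangent inequality}

The first part of the following theorem bounds the gain from replacing a network by any other network. The remaining parts describe the error for a single network.

\begin{theorem}\label{thm:main}
For any model, any $L\ge0$ and any admissible inference network $q$, the following hold.
\begin{enumerate}
\item For every admissible $\tilde q$,
\begin{equation}
\ACE(\xi,\tilde q,L)\le\ACE(\xi,q,L)+\E\left[\rho(v_0)\log\frac{\tilde q(\theta_0|y)}{q(\theta_0|y)}\right],\label{eq:tangent}
\end{equation}
where the contrastive samples and $v_0$ are those of $q$. Consequently, ACE is concave in $\log q$. That is, if $q_1,\dots,q_k$ are admissible and $\log q\ge\sum_i\lambda_i\log q_i$ for a probability vector $\lambda$, then
\begin{equation}
\ACE(\xi,q,L)\ge\sum_i\lambda_i\,\ACE(\xi,q_i,L).\label{eq:concave}
\end{equation}
\item The error satisfies $D_L\le\Delta_L(q)\le2D_L$, where
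\[
D_L=(L+1)\,\E_{p(y|\xi)}\left[\KL\left(\frac{p(\theta|y,\xi)+L\,q(\theta|y)}{L+1}\,\middle\|\,q(\theta|y)\right)\right].
\]
\item There is an integrable function $m\ge0$, not depending on $L$, such that $\Delta_L(q)=\int_0^1x^Lm(x)\,dx$. Hence $\Delta_L(q)\to0$, and the error is completely monotone:
\[
\sum_{j=0}^k(-1)^j\binom kj\Delta_{L+j}(q)\ge0\qquad\text{for all }k\ge0.
\]
These inequalities are strict unless $q$ is the posterior almost surely.
\item We have $c_L\Delta_0(q)\le\Delta_L(q)\le\Delta_0(q)$, and $c_L$ cannot be replaced by a larger constant. In particular, ACE is exact if and only if $q$ is the posterior almost surely.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. Part 1 is the main contribution, and the rest of the paper builds on it.

Part 2 replaces the divergence on $L+1$ copies of the latent space in \citet{foster20} by a divergence on one copy. Unlike \eqref{eq:old}, it is two-sided, and it remains informative when $\E[W_0]=\infty$. Its ingredients are familiar. The lower bound also follows from superadditivity of the KL divergence with respect to a product measure, and the upper bound starts from a use of Jensen's inequality that is standard in soft covering \citep{hou}.

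In part 3, the cases $k=0$ and $k=1$ are the known validity and monotonicity of ACE. The case $k=2$ says that each further contrastive sample helps less than the one before. The representation also certifies more information than ACE itself. Suppose that $q$ is not the posterior, and let $a>b>0$ be the increments of ACE from $L-2$ to $L-1$ and from $L-1$ to $L$. The Cauchy--Schwarz inequality gives $\Delta_{L-1}^2\le\Delta_{L-2}\Delta_L$, which rearranges to
\[
I(\xi)\ge\ACE(\xi,q,L)+\frac{b^2}{a-b}.
\]

\subsection{Concavity in the variational parameters}

Now consider a family $q_\phi$ indexed by a convex set $\Phi$. We write $\ACE(\xi,\phi,L)$ and $\Delta_L(\phi)$, with $\ACE=-\infty$ at inadmissible parameters.

\begin{theorem}\label{thm:param}
Fix any $L\ge0$.
\begin{enumerate}
\item If $\log q_\phi(\theta|y)$ is concave in $\phi$ for all $(\theta,y)$, then $\ACE(\xi,\phi,L)$ is concave in $\phi$ for every model.
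\item Conversely, suppose that each $q_\phi(\cdot|y)$ is a positive continuous density on $\mathbb R^d$. If $\ACE(\xi,\phi,L)$ is concave in $\phi$ for every model, then $\log q_\phi(\theta|y)$ is concave in $\phi$ for all $(\theta,y)$.
\item For an exponential family $q_\phi(\theta|y)=b(\theta,y)\exp\{\langle\phi,t(\theta,y)\rangle-A(\phi,y)\}$, the function
\[
\phi\mapsto\ACE(\xi,\phi,L)-c_L\,I_{BA}(\xi,\phi)
\]
is concave on the admissible parameters. The constant $c_L$ is the largest for which this always holds.
\end{enumerate}
\end{theorem}

The hypothesis in part 1 concerns only the variational family. The posterior may be multimodal or heavy-tailed, and it need not belong to the family. The hypothesis holds for exponential families whose natural parameters are linear in fixed features of $y$, as when one trains the last layer of a neural network that outputs natural parameters. It also holds for increasing triangular flows
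\[
q_\phi(\theta|y)=r(F_\phi(\theta,y))\prod_i\partial_{\theta_i}F_{\phi,i}(\theta,y)
\]
with $r$ log-concave and $F_\phi$ affine in $\phi$. In all these cases, every admissible local maximizer of ACE over $\Phi$ is a global maximizer.

\subsection{Gradient estimation and global convergence}

For this subsection we make the following assumption.

\medskip\noindent\textbf{Assumption A.} $\Phi$ is a closed convex subset of an open convex set in a Euclidean space. On that open set, $q_\phi$ is positive and admissible, and $\log q_\phi(\theta|y)$ is concave and differentiable in $\phi$.\medskip

The slope in \eqref{eq:tangent} suggests a gradient estimator. With $s_\ell=\nabla_\phi\log q_\phi(\theta_\ell|y)$, let
\begin{equation}
\hat g=\sum_{\ell=0}^Lv_\ell\,\rho(v_\ell)\,s_\ell=\sum_{\ell=0}^L\big[v_\ell+(1-v_\ell)\log(1-v_\ell)\big]s_\ell.\label{eq:grad}
\end{equation}
It needs no reparameterization, so $\theta$ may be discrete. Its coefficients are nonnegative and sum to at most one. It is an analogue for ACE of the leave-one-out estimators that \citet{mnih} and \citet{lievin} developed for the importance weighted evidence lower bound.

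We run projected SGA, $\phi_{t+1}=\mathrm{Proj}_\Phi(\phi_t+\eta\hat g_t)$, from $\phi_1\in\Phi$ with fresh samples at each step. The output is $\bar\phi_T=T^{-1}\sum_{t=1}^T\phi_t$.

\begin{theorem}\label{thm:sga}
Under Assumption A, ACE is differentiable in $\phi$ and $\E[\hat g]=\nabla_\phi\ACE$. Let $\phi^*\in\Phi$ satisfy $\|\phi^*-\phi_1\|\le R$, where $R>0$. For $B>0$, set
\[
\tau=\sup_{\phi\in\Phi}\E\left[\left(\|s_0\|^2/B^2-1\right)_+\right].
\]
\begin{enumerate}
\item For any $\gamma\in(0,1)$, the step size $\eta=\gamma/(6B^2)$ gives
\[
\E[\Delta_L(\bar\phi_T)]\le\frac1{1-\gamma}\left[\Delta_L(\phi^*)+\frac{3B^2R^2}{\gamma T}+\gamma\left(\frac6{(L+1)^2}+\tau\right)\right].
\]
\item If $\tau=0$ and $\E[W_0^2]\le K^2$ throughout $\Phi$, then $\eta=R(L+1)/(5BK\sqrt T)$ gives
\[
\E[\Delta_L(\bar\phi_T)]\le\Delta_L(\phi^*)+\frac{5BKR}{(L+1)\sqrt T}.
\]
\end{enumerate}
\end{theorem}

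The quantities $B$ and $\tau$ describe the gradient of the BA bound and do not involve $L$. If that gradient has bounded second moment, part 1 with $\gamma=T^{-1/2}$ gives convergence to the global optimum, even when the weights have infinite variance. For bounded scores, $\gamma=1/2$ gives twice the error of $\phi^*$ plus $O(T^{-1}+n^{-2})$.

In part 2, the optimization error carries the same factor $1/(L+1)$ as \eqref{eq:old}. Thus the guarantee \eqref{eq:old} for the best network is attained, up to an additional $\epsilon/(L+1)$, in a number of steps that does not depend on $L$.

\subsection{Arbitrary inference networks}

The tangent inequality also helps when the parametrization is not concave. Let $q_1,\dots,q_N$ be any networks, at least one of them admissible. Start from weights $\mu_1(j)=1/N$. At step $t$, form the mixture $q^{(t)}=\sum_j\mu_t(j)q_j$, simulate $(\theta_0,y)$, draw $L$ contrastive samples from $q^{(t)}$, and update
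\begin{equation}
\mu_{t+1}(j)\propto\mu_t(j)\,q_j(\theta_0|y)^{\rho(v_0)}.\label{eq:update}
\end{equation}
The output is $\bar q_T=T^{-1}\sum_{t=1}^Tq^{(t)}$. For $L=0$, this is the progressive mixture rule for density estimation \citep{yang,catoni}. Its classical guarantee extends unchanged to every $L$.

\begin{theorem}\label{thm:agg}
Fix any $L\ge0$.
\begin{enumerate}
\item For every model,
\[
\E[\ACE(\xi,\bar q_T,L)]\ge\max_j\ACE(\xi,q_j,L)-\frac{\log N}{T}.
\]
\item Let $N=k!$ with $4(L+1)^2\le k\le2T$. There are $N$ models with a common prior, and $N$ networks, with the following property. Consider any procedure that outputs a network $\hat q$ from $T$ simulated pairs $(\theta_0,y)$ and any number of likelihood evaluations at the simulated outcomes. For at least one of the models,
\[
\E[\ACE(\xi,\hat q,L)]\le\max_j\ACE(\xi,q_j,L)-\frac{\log N}{8T}.
\]
\end{enumerate}
\end{theorem}

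Since $0\le\rho\le1$, inequality \eqref{eq:tangent} also gives $|\Delta_L(q)-\Delta_L(\tilde q)|\le\E|\log q(\theta_0|y)-\log\tilde q(\theta_0|y)|$. Suppose that an admissible family has $d$ bounded parameters, and that this last quantity is at most a constant times the distance between parameters. Applying part 1 to a grid of spacing $1/T$ then gives excess error $O(d\log T/T)$, uniformly in $L$. This covers deep networks, but only as a statement about the number of simulations, because the grid is exponentially large in $d$.

\subsection{Joint optimization with the design}\label{sec:joint}

Theorem~3 of \citet{foster20} compares the global maximum of ACE over $(\xi,\phi)$ with that of the EIG. Gradient methods can in general be expected to find only stationary points, and concavity in $\phi$ lets us treat all of these. Define
\[
\Delta_L^*(\xi)=\inf_{\phi\in\Phi}\Delta_L(\phi),\qquad
\varepsilon(\xi,\phi)=\sup_{\phi'\in\Phi}\langle\nabla_\phi\ACE(\xi,\phi,L),\phi'-\phi\rangle.
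\]
We call $(\xi,\phi)$ \emph{stationary} if $\nabla_\xi\ACE=0$ and $\varepsilon=0$.

\begin{theorem}\label{thm:joint}
Let Assumption A hold for all designs near an interior design $\xi$. Suppose that the likelihood is positive and differentiable in $\xi$, with integrable score $u_0=\nabla_\xi\log p(y|\theta_0,\xi)$. Suppose also that derivatives in $\xi$ can be passed under the integrals defining $p(y|\xi)$, $I$ and $\ACE$. Then, for every $\phi\in\Phi$ and $G>0$,
\[
\|\nabla I(\xi)-\nabla_\xi\ACE(\xi,\phi,L)\|\le G\left(3\Delta_L^*(\xi)+3\varepsilon(\xi,\phi)+\frac2{L+1}\right)+r_G,
\]
where $r_G=\E[(\|u_0\|-G)_+(|\log W_0|+\log n)]$. In particular, if $\|u_0\|\le G$ and $C=\inf_{\phi\in\Phi}\E[W_0]$, then any stationary point satisfies
\[
\|\nabla I(\xi)\|\le\frac{3GC}{L+1}.
\]
If the family contains the posterior at $\xi$, then any stationary point satisfies $\nabla I(\xi)=0$.
\end{theorem}

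The constant $C$ refers to the best network in the family, whichever stationary point has been reached. Its supremum over designs is the constant in Theorem~3 of \citet{foster20}.

\section{EXAMPLES}

We work out three examples analytically. The first shows that $c_L$ is sharp. The second shows that maximizing BA is no substitute for maximizing ACE. The third shows that a closely related objective has no such convexity property.

\subsection{A noiseless bit}\label{sec:bit}

Let $\theta$ be uniform on $\{0,1\}$ and let $y=\theta$. Let $q_\phi$ give probability $\epsilon=1/(1+e^\phi)$ to the wrong value. This is an exponential family. If $J\sim\mathrm{Binomial}(L,\epsilon)$ counts the wrong contrastive samples, then
\begin{equation}
\Delta_L(\phi)=-\log(1-\epsilon)+\E\log(1-J/n)=c_L\epsilon+O(\epsilon^2).\label{eq:bit}
\end{equation}
Hence $\Delta_L/\Delta_0\to c_L$ as $\phi\to\infty$.

\subsection{Linear Gaussian models}\label{sec:gauss}

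Take a linear Gaussian model whose posterior is $N(Ay+b,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix with largest eigenvalue $\lambda>2$. Use mean-field Gaussian networks whose precision is constant and whose mean is affine in $y$. In natural parameters, this is an exponential family.

The BA bound is maximized by matching moments, which gives $q_{BA}=N(Ay+b,\mathrm{Id})$. In Appendix~\ref{app:ex} we show that
\begin{equation}
\Delta_L(q_{BA})\ge L^{-1/(\lambda-1)-o(1)},\qquad\text{whereas}\qquad\inf_\phi\Delta_L(\phi)=O(1/L).\label{eq:gauss}
\end{equation}
With equal correlations, $\lambda$ can be arbitrarily close to the dimension of $\theta$. Training with BA and then adding contrastive samples can therefore give an arbitrarily slow polynomial rate. By Theorem~\ref{thm:param}, the rate $1/L$ is available from a problem that is also concave.

\subsection{Variational nested Monte Carlo}

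Leaving $\theta_0$ out of the denominator of ACE gives the variational nested Monte Carlo upper bound of \citet{foster19}, which is minimized over $\phi$. Its error is $-\E\log(L^{-1}\sum_{\ell=1}^LW_\ell)$.

Let $\theta$ be a uniform bit independent of $y$, and let $q_\phi(0|y)=\epsilon=1/(1+e^\phi)$. The error is zero at $\phi=0$. As $\phi\to\infty$ it equals $\log2+O(\epsilon\log(1/\epsilon))$, and it is symmetric in $\phi$. It is thus bounded and nonconstant on $\mathbb R$, so it is not convex for any $L\ge1$. Including $\theta_0$, which makes ACE a lower bound, is also essential for Theorem~\ref{thm:param}.

\section{CONCLUSIONS}

We have shown that adding contrastive samples to the BA bound preserves its concavity in the log-density of the inference network. The tangent inequality reduces the tightening of ACE to weighted maximum likelihood with computable weights in $[0,1]$. Guarantees for stochastic convex optimization and for sequential density estimation then carry over to every $L$.

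The results concern ACE with a tractable likelihood. They do not remove the limit of $\log(L+1)$ on the gain over BA, and they do not make the problem concave in the design or in the hidden layers of a neural network.

\appendix

\section{CONCAVITY OF ACE}\label{app:proofs}

We first fix some notation. Let $Q$ be the law $p(y|\xi)\prod_{\ell=0}^Lq(\theta_\ell|y)$, under which $\theta_0$ is also drawn from the network. For admissible $q$, the posterior is absolutely continuous with respect to $q(\cdot|y)$ for almost every $y$. Given $y$, the $W_\ell$ are therefore i.i.d.\ under $Q$ with mean one.

We have $\E[F]=\E_Q[W_0F]$. If $F$ is symmetric in $\theta_{0:L}$, this equals $\E_Q[\Wb F]$. Two consequences are
\begin{equation}
\Delta_L=\E_Q[\Wb\log\Wb]=\E_Q[h(\Wb)],\qquad h(x)=x\log x-x+1\ge0,\label{eq:kl}
\end{equation}
which is the KL formula of \citet{foster20}, and
\begin{equation}
\E\left[\sum_{\ell=0}^Lv_\ell F(v_\ell,\theta_\ell,y)\right]=\E_Q\left[\frac1n\sum_{\ell=0}^LW_\ell F(v_\ell,\theta_\ell,y)\right]=\E[F(v_0,\theta_0,y)].\label{eq:sym}
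\end{equation}
These identities also hold conditionally on $y$. Since $x\log x\ge-1/e$, admissibility implies $\E|\log W_0|<\infty$.

The next lemma is a classical type of integral representation; see \citet{merhav} for related formulae. Laplace transforms of importance weights are also used by \citet{daudel}, in an asymptotic analysis of gradient estimators.

\begin{lemma}\label{lem:laplace}
If $X\ge0$ has mean one, then
\[
\E[X\log X]=\int_0^\infty\left(\E[e^{-tX}]-e^{-t}\right)\frac{dt}{t^2}.
\]
\end{lemma}

\begin{proof}
For $x\ge0$, Taylor's formula gives
\[
e^{-tx}-e^{-t}+t(x-1)e^{-t}=t^2\int_1^x(x-z)e^{-tz}\,dz\ge0.
\]
Its integral against $dt/t^2$ is $\int_1^x(x-z)z^{-1}dz=h(x)$. Put $x=X$ and apply Tonelli's theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\delta_L(y)=\E[\log\Wb\,|\,y]$ and $M(s)=\E_Q[e^{-sW_0}|y]$. Jensen's inequality gives $e^{-s}\le M(s)\le1$. Lemma~\ref{lem:laplace}, with $X=\Wb$ under $Q$ and $t=ns$, yields
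\begin{equation}
\delta_L(y)=\frac1n\int_0^\infty\left(M(s)^n-e^{-ns}\right)\frac{ds}{s^2}.\label{eq:rep}
\end{equation}

\emph{Part 3.} We have $(M(s)^n-e^{-ns})/n=\int_{e^{-s}}^{M(s)}x^L\,dx$. By Tonelli's theorem, the representation holds with
\[
m(x)=\E_{p(y|\xi)}\int_0^\infty\mathbf 1\{e^{-s}<x<M(s)\}\frac{ds}{s^2}.
\]
Here $\int_0^1m=\Delta_0<\infty$, so $\Delta_L\to0$ by dominated convergence. The alternating sum equals $\int_0^1x^L(1-x)^km(x)\,dx$. This is nonnegative, and it is positive unless $\Delta_0=0$. In particular $0\le\Delta_L\le\Delta_0$, so $\delta_L(y)$ is finite for almost every $y$.

\emph{Part 1.} Let $\tilde W_0$, $\tilde M$ and $\tilde\delta_L$ be the corresponding quantities for $\tilde q$. Convexity of $x\mapsto x^n$ gives $\tilde M^n-M^n\ge nM^L(\tilde M-M)$. By \eqref{eq:rep},
\begin{equation}
\tilde\delta_L(y)-\delta_L(y)\ge\int_0^\infty M(s)^L\left(\tilde M(s)-M(s)\right)\frac{ds}{s^2}.\label{eq:step1}
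\end{equation}

We next express both transforms as expectations under the posterior. Let $U$ be uniform on $(0,1)$ and independent of everything else. Since $1-e^{-sw}=sw\,\E[e^{-sUw}]$, a change of measure gives
\begin{equation}
1-M(s)=s\,\E[e^{-sUW_0}|y],\qquad1-\tilde M(s)=s\,\E[e^{-sU\tilde W_0}|y].\label{eq:sizebias}
\end{equation}
In both expectations $\theta_0$ follows the posterior, so we may use the same $\theta_0$ in each.

Let $S=\sum_{\ell=1}^LW_\ell$ be the total weight of the contrastive samples from $q$. Given $y$, it is independent of $(\theta_0,U)$ and has Laplace transform $M^L$. The right side of \eqref{eq:step1} is therefore
\[
\int_0^\infty\E\left[e^{-s(S+UW_0)}-e^{-s(S+U\tilde W_0)}\,\middle|\,y\right]\frac{ds}s
=\E\left[\log\frac{S+U\tilde W_0}{S+UW_0}\,\middle|\,y\right].
\]
We used the formula $\int_0^\infty(e^{-sa}-e^{-sb})\,ds/s=\log(b/a)$ for $a,b>0$. To justify the exchange of integrals, note that the integrand has one sign as a function of $s$. Its absolute integral is at most $|\log(\tilde W_0/W_0)|$, which is integrable by admissibility.

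Put $\alpha=UW_0/(S+UW_0)\in(0,1]$. Concavity of the logarithm gives
\[
\log\frac{S+U\tilde W_0}{S+UW_0}=\log\left(1-\alpha+\alpha\frac{\tilde W_0}{W_0}\right)\ge\alpha\log\frac{\tilde W_0}{W_0}=\alpha\log\frac{q(\theta_0|y)}{\tilde q(\theta_0|y)}.
\]
We have $\alpha=Uv_0/(1-v_0+Uv_0)$, so the average of $\alpha$ over $U$ is $\rho(v_0)$ by \eqref{eq:rho}. Averaging over $y$, we obtain
\[
\Delta_L(\tilde q)-\Delta_L(q)\ge\E\left[\rho(v_0)\log\frac{q(\theta_0|y)}{\tilde q(\theta_0|y)}\right],
\]
which is \eqref{eq:tangent}.

Now take $\tilde q=q_i$ and average with weights $\lambda_i$. This gives
\begin{equation}
\ACE(\xi,q,L)-\sum_i\lambda_i\ACE(\xi,q_i,L)\ge\E\left[\rho(v_0)\Big(\log q(\theta_0|y)-\sum_i\lambda_i\log q_i(\theta_0|y)\Big)\right].\label{eq:jensengap}
\end{equation}
Since $\rho\ge0$, inequality \eqref{eq:concave} follows.

\emph{Part 2.} Define $f(w)=n\,h((L+w)/n)$, so that $D_L=\E_Q[f(W_0)]$. We have $f(1)=f'(1)=0$ and $f''(w)=1/(L+w)$.

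For the lower bound, insert $M^n-e^{-ns}\ge ne^{-Ls}(M-e^{-s})$ into \eqref{eq:rep}. Lemma~\ref{lem:laplace} with $X=(L+W_0)/n$ and $t=ns$ then gives
\[
\delta_L(y)\ge\int_0^\infty\left(e^{-Ls}M(s)-e^{-ns}\right)\frac{ds}{s^2}=\E_Q[f(W_0)|y].
\]

For the upper bound, let $f_1(w)=w\log((L+w)/n)-(w-1)/n$. Then $f_1(1)=f_1'(1)=0$ and
\[
f_1''(w)=\frac1{L+w}+\frac L{(L+w)^2}\le2f''(w),
\]
so $f_1\le2f$. Jensen's inequality over the contrastive samples now gives
\begin{equation}
\Delta_L\le\E\left[\log\frac{L+W_0}n\right]=\E_Q[f_1(W_0)]\le2D_L.\label{eq:upper}
\end{equation}

\emph{Part 4.} The upper bound was shown in part 3. For the lower bound, take the tangent \eqref{eq:tangent} at the posterior. There all weights equal one, so $v_0=1/n$ and ACE equals $I(\xi)$. For any admissible $\tilde q$, the inequality reads
\[
\ACE(\xi,\tilde q,L)\le I(\xi)-c_L\Delta_0(\tilde q).
\]
Sharpness follows from \eqref{eq:bit}.
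\end{proof}

\subsection{Proof of Theorem~\ref{thm:param}}

\begin{proof}
\emph{Part 1.} Let $\phi=(1-\lambda)\phi_0+\lambda\phi_1$ with $0<\lambda<1$. If either endpoint is inadmissible, there is nothing to prove. Otherwise, $\log q_\phi\ge(1-\lambda)\log q_{\phi_0}+\lambda\log q_{\phi_1}$ shows that $q_\phi$ is admissible, and \eqref{eq:concave} applies.

\emph{Part 2.} Fix $(\theta^*,y^*)$. Take the prior to be uniform on the ball of radius $r$ about $\theta^*$, with volume $V_r$, and let the outcome always be $y^*$. Then $I(\xi)=0$ and $W_0=1/(V_rq_\phi(\theta_0|y^*))$. Since $\Wb=W_0/(nv_0)$,
\[
\ACE(\xi,\phi,L)-\log(nV_r)=\E[\log q_\phi(\theta_0|y^*)]+\E[\log v_0].
\]
Fix $\phi$ and let $r\to0$. With probability tending to one, every contrastive sample misses the ball, in which case $v_0=1$. For small $r$, the density $q_\phi$ varies by a factor of at most two on the ball, so $v_0\ge1/(1+2L)$ always. The right side therefore tends to $\log q_\phi(\theta^*|y^*)$. A pointwise limit of concave functions is concave.

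\emph{Part 3.} With $\phi$ as in part 1, the difference
\[
\log q_\phi-(1-\lambda)\log q_{\phi_0}-\lambda\log q_{\phi_1}=(1-\lambda)A(\phi_0,y)+\lambda A(\phi_1,y)-A(\phi,y)
\]
is nonnegative and depends only on $y$. By \eqref{eq:sym}, $\E[v_0|y]=\E[\sum_\ell v_\ell^2|y]\ge1/n$. As $\rho$ is convex and increasing, $\E[\rho(v_0)|y]\ge c_L$. The right side of \eqref{eq:jensengap} is thus at least
\[
c_L\left[I_{BA}(\xi,\phi)-(1-\lambda)I_{BA}(\xi,\phi_0)-\lambda I_{BA}(\xi,\phi_1)\right],
\]
which proves concavity.

For sharpness, take $c>c_L$ in the example of Section~\ref{sec:bit}. The function $\Delta_L-c\Delta_0$ tends to zero as $\phi\to\infty$ and is negative for large $\phi$. A convex function that tends to zero at $+\infty$ is nonnegative, so this function is not convex.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sga}}

We first show that the weight $v_0$ is small whenever the bound is tight. The standard inequality $h(1+x)\ge x^2/(2+2x/3)$ for $x\ge0$ gives
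\begin{equation}
f(w)\ge\frac{(w-1)^2}{2(n+w/3)}\qquad\text{for }w\ge1.\label{eq:bernstein}
\end{equation}

\begin{lemma}\label{lem:v}
For any admissible $q$,
\[
\E[v_0^2]\le12\Delta_L+\frac{64}{n^2}\qquad\text{and}\qquad\E[v_0^2]\le\frac{22\,\E[W_0^2]}{n^2}.
\]
\end{lemma}

\begin{proof}
If $\Wb\ge1/2$, then $v_0\le\min(1,2W_0/n)$. The complementary event has probability $\E_Q[\Wb\,\mathbf 1\{\Wb<1/2\}]$. Hence
\begin{equation}
\E[v_0^2]\le\E\left[\min(1,2W_0/n)^2\right]+\tfrac12Q(\Wb<1/2).\label{eq:split}
\end{equation}

For the first claim, \eqref{eq:kl} and Markov's inequality bound the last term by $\Delta_L/(2h(1/2))\le3.3\Delta_L$. The event $W_0\le4$ contributes at most $64/n^2$ to the first term. For $w>4$ we have $(w-1)^2\ge9w^2/16$, so \eqref{eq:bernstein} gives
\[
w\min(1,2w/n)^2\le w^2\min(1/w,2/n)\le\frac73\cdot\frac{w^2}{n+w/3}\le\frac{224}{27}f(w).
\]
The event $W_0>4$ thus contributes at most $8.3D_L\le8.3\Delta_L$, by Theorem~\ref{thm:main}. Adding the three contributions proves the first claim.

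For the second claim, assume $\E[W_0^2]<\infty$ and put $C_y=\E_Q[W_0^2|y]=\E[W_0|y]$. Then $M(s)\le\exp(-s+s^2C_y/2)$. The Chernoff bound with $s=1/(2C_y)$, together with $e^{-x}\le4/(ex)^2$, gives
\[
\tfrac12Q(\Wb<1/2\,|\,y)\le\tfrac12e^{-n/(8C_y)}\le\frac{18C_y^2}{n^2}\le\frac{18\,\E[W_0^2|y]}{n^2}.
\]
The first term of \eqref{eq:split} is at most $4\E[W_0^2]/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sga}]
\emph{The gradient.} Let $g(\phi)=\E[\rho(v_0)s_0]$. Near any parameter, the gradient of a concave function is bounded by a constant times the largest absolute difference between its values at the centre and at the vertices of a surrounding cube. For $\log q_\phi(\theta_0|y)$, these differences are integrable by admissibility. So $s_0$ is locally dominated by an integrable function. It is also continuous in $\phi$, being the gradient of a differentiable concave function.

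Next,
\[
\E[\rho(v_0)|\theta_0,y]=\E\left[\frac{UW_0}{S+UW_0}\,\middle|\,\theta_0,y\right]=\int_0^1\!\int_0^\infty e^{-r}M\!\left(\frac r{uW_0}\right)^Ldr\,du.
\]
By \eqref{eq:sizebias} and bounded convergence, $M$ is jointly continuous in $\phi$ and $s$. The last display is therefore continuous in $\phi$, and so is $g$.

Inequality \eqref{eq:tangent} and concavity of $\log q_\phi$, applied at both $\phi$ and $\phi'$, give
\begin{equation}
\langle g(\phi'),\phi'-\phi\rangle\le\ACE(\xi,\phi',L)-\ACE(\xi,\phi,L)\le\langle g(\phi),\phi'-\phi\rangle.\label{eq:super}
\end{equation}
Since $g$ is continuous, ACE is differentiable with gradient $g$. Identity \eqref{eq:sym} shows that $\E[\hat g]=g$.

\emph{The second moment.} Jensen's inequality with the weights $v_\ell$, followed by \eqref{eq:sym} and $\rho(v)\le v\le1$, gives
\begin{equation}
\E\|\hat g\|^2\le\E\left[\sum_\ell v_\ell\rho(v_\ell)^2\|s_\ell\|^2\right]\le\E\left[v_0^2\|s_0\|^2\right]\le B^2\left(\E[v_0^2]+\tau\right).\label{eq:second}
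\end{equation}
We may assume $\tau<\infty$, so this is bounded uniformly over $\Phi$.

\emph{The iteration.} We follow the usual argument for projected stochastic gradients \citep{nemirovski}. Projection does not increase the distance to $\phi^*$, so
\[
\|\phi_{t+1}-\phi^*\|^2\le\|\phi_t-\phi^*\|^2-2\eta\langle\hat g_t,\phi^*-\phi_t\rangle+\eta^2\|\hat g_t\|^2.
\]
Take expectations, apply \eqref{eq:super} and sum over $t$. With $\bar\Delta=T^{-1}\sum_t\E[\Delta_L(\phi_t)]$, we get
\begin{equation}
\bar\Delta\le\Delta_L(\phi^*)+\frac{R^2}{2\eta T}+\frac\eta{2T}\sum_{t=1}^T\E\|\hat g_t\|^2<\infty.\label{eq:regret}
\end{equation}
By Theorem~\ref{thm:param}, $\E[\Delta_L(\bar\phi_T)]\le\bar\Delta$.

For part 1, we bound the gradients by the objective itself, as in \citet{srebro}. By \eqref{eq:second} and Lemma~\ref{lem:v}, the last term of \eqref{eq:regret} is at most
\[
\frac\gamma{12}\left(12\bar\Delta+\frac{64}{n^2}+\tau\right)\le\gamma\bar\Delta+\gamma\left(\frac6{n^2}+\tau\right).
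\]
The middle term equals $3B^2R^2/(\gamma T)$. Rearranging gives the claim.

For part 2, the same results give $\E\|\hat g_t\|^2\le\sigma^2$ with $\sigma=5BK/n$. The step size is $R/(\sigma\sqrt T)$, so the last two terms of \eqref{eq:regret} sum to at most $R\sigma/\sqrt T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agg}}

\begin{proof}
\emph{Part 1.} Fix an admissible $q_j$. It is almost surely positive at each simulated pair, so $\mu_t(j)>0$ for all $t$. Since $q^{(t)}\ge\mu_t(j)q_j$, each $q^{(t)}$ is admissible.

At step $t$, write $\rho_t=\rho(v_0)\in(0,1]$ and evaluate all densities at the simulated pair. By Jensen's inequality, the normalizing constant in \eqref{eq:update} satisfies $\sum_i\mu_t(i)q_i^{\rho_t}\le(q^{(t)})^{\rho_t}$. Therefore
\[
Z_t:=\rho_t\log\frac{q_j}{q^{(t)}}\le\log\frac{\mu_{t+1}(j)}{\mu_t(j)},\qquad\text{and so}\qquad\sum_{t=1}^TZ_t\le\log N.
\]
Writing $\pi$ for the posterior density, the negative part of $Z_t$ is at most $q^{(t)}/\pi+|\log(\pi/q_j)|$. This is integrable, so we may take expectations term by term.

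By \eqref{eq:tangent}, the expectation of $Z_t$ given the earlier steps is at least $\ACE(\xi,q_j,L)-\ACE(\xi,q^{(t)},L)$. Hence
\[
\frac1T\sum_{t=1}^T\E[\ACE(\xi,q^{(t)},L)]\ge\ACE(\xi,q_j,L)-\frac{\log N}T.
\]
Finally, $\log\bar q_T\ge T^{-1}\sum_t\log q^{(t)}$, so \eqref{eq:concave} completes the argument.

\emph{Part 2.} Let $\theta$ be uniform on $\{1,\dots,k\}$. For each permutation $\sigma$, define a model in which $y=\sigma(\theta)$ with probability $k/(2T)$ and $y=0$ otherwise. The networks are the $N=k!$ posteriors. In every model, the best network has zero error, so it suffices to bound $\E[\Delta_L(\hat q)]$ from below.

Draw $\sigma$ uniformly at random. Likelihood values at simulated outcomes are determined by the simulated pairs, so they add no information. Let $H$ be the number of outcomes in $\{1,\dots,k\}$ that were never simulated. The expected number of nonzero outcomes is $k/2$, so $\E[H]\ge k/2$.

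Given the data, $\sigma^{-1}(y)$ is uniform on a set of $H$ values for each unseen $y\ge1$. By Jensen's inequality, the conditional expectation of $\delta_0(y)=-\log\hat q(\sigma^{-1}(y)|y)$ is at least $\log H$. Each such $y$ has probability $1/(2T)$. We use $\delta_L\ge\delta_0-\log n$ for these outcomes and $\delta_L\ge0$ for the rest, which gives
\[
\E[\Delta_L(\hat q)]\ge\frac1{2T}\E\left[H\log\frac Hn\right]\ge\frac k{4T}\log\frac k{2n}\ge\frac{k\log k}{8T}\ge\frac{\log N}{8T}.
\]
The second inequality holds because $x\log(x/n)$ is convex and is increasing for $x\ge k/2$. The third uses $2n\le\sqrt k$. At least one $\sigma$ has expected error no smaller than this average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

\begin{proof}
Put $u_\ell=\nabla_\xi\log p(y|\theta_\ell,\xi)$. Differentiating $\Delta_L=\E[\log\Wb]$ gives
\[
\nabla_\xi\Delta_L=\E[u_0\log\Wb]+\E\left[\sum_\ell v_\ell u_\ell-\nabla_\xi\log p(y|\xi)\right].
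\]
The second expectation vanishes, by \eqref{eq:sym} and the identity $\nabla_\xi\log p(y|\xi)=\E[u_0|y]$. Thus $\nabla_\xi\Delta_L=\E[u_0X]$, where $X=\E[\log\Wb\,|\,\theta_0,y]$.

Let $Y=\log((L+W_0)/n)$. Then $\log(W_0/n)\le X\le Y$, so $|X|\le|\log W_0|+\log n$. By \eqref{eq:upper} and $D_L\le\Delta_L$, we have $\E[Y]\le2\Delta_L$. For $0<w<1$,
\[
w\log\frac n{L+w}\le\frac{w(1-w)}{L+w}\le\frac1n.
\]
Changing measure to $Q$ shows that the negative part of $Y$ has expectation at most $1/n$. It follows that $\E[X_+]\le\E[Y_+]\le2\Delta_L+1/n$, and hence
\[
\E|X|=2\E[X_+]-\Delta_L\le3\Delta_L+2/n.
\]
Using $\|u_0\|\le G+(\|u_0\|-G)_+$, we obtain
\[
\|\nabla_\xi\Delta_L\|\le G(3\Delta_L+2/n)+r_G.
\]
By \eqref{eq:super}, $\Delta_L(\phi)\le\Delta_L^*(\xi)+\varepsilon(\xi,\phi)$. This proves the first claim.

The second claim follows because \eqref{eq:old} gives $\Delta_L^*(\xi)\le(C-1)/n$.

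For the last claim, $\Delta_L^*(\xi)=\varepsilon(\xi,\phi)=0$ implies $\Delta_L(\phi)=0$ at $\xi$. With $\phi$ fixed, $\Delta_L$ is a nonnegative function of the design, so its gradient vanishes at $\xi$. Therefore $\nabla I(\xi)=\nabla_\xi\ACE=0$.
\end{proof}

\section{EXAMPLES}\label{app:ex}

We prove \eqref{eq:gauss}. The network $N(Ay+b,\lambda\,\mathrm{Id})$ belongs to the family. Its weights are uniformly bounded because $\Sigma\preceq\lambda\,\mathrm{Id}$, so \eqref{eq:old} gives the upper bound.

For the lower bound, let $\lambda=\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. For the network $q_{BA}$,
\[
\log W_0=-\tfrac12\log\det\Sigma+\tfrac12\sum_{j=1}^d(\lambda_j-1)z_j^2,
\]
where the $z_j$ are independent standard normal variables. We restrict to the event that $|z_j|\le1$ for all $j\ge2$. For constants $a_1>0$ and $a_2$ depending only on $\Sigma$, this gives
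\[
\Pr(W_0\ge2n)\ge a_1\Pr\left(z_1^2\ge\frac{2\log n+a_2}{\lambda-1}\right)=n^{-1/(\lambda-1)-o(1)}.
\]
By \eqref{eq:bernstein}, $f(w)\ge3w/20$ for $w\ge2n$. Part 2 of Theorem~\ref{thm:main} therefore gives
\[
\Delta_L(q_{BA})\ge\E_Q[f(W_0)]\ge\tfrac3{20}\Pr(W_0\ge2n),
\]
which is the required bound.

\section{FUTURE WORK}

The proof of the tangent inequality uses the independence of the contrastive samples to factorize a Laplace transform. It also uses the exact likelihood in the change of measure \eqref{eq:sizebias}. We do not know whether a comparable inequality holds for dependent contrastive samples, such as those produced by sequential Monte Carlo, or what survives when the likelihood is replaced by a learned approximation. The best constant in the upper bound $\Delta_L\le2D_L$ also remains to be determined.

\end{document}
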